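# Improved Bayes Risk Can Repeatedly Reduce Social Welfare Under Competition: Sharp Thresholds for Large Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Jagadeesan, Jordan, Steinhardt and Haghtalab showed that a better data representation can lower user welfare when model-providers compete. We determine how far this effect can go over a whole sequence of improvements. We study pure equilibria among $m$ equally reputed providers who share a growing set of features, use deterministic predictors, and face noiseless users. The number of labels and the dimension are unrestricted. For linear predictors and sufficiently many providers, a finite welfare curve can be approximated arbitrarily well, at every equilibrium and with strictly decreasing Bayes risk, if and only if it never falls below half of its earlier peak. We then count how often the social loss can rise by a fixed amount $\delta$ when $m$ is large. For linear predictors, the worst-case count is unbounded if $\delta<13/31$, is $\Theta(\log m)$ if $13/31<\delta<1/2$, and is zero if $\delta>1/2$. For unrestricted predictors, the first threshold is $1/3$, and above it the count is bounded independently of $m$. The linear constructions extend to approximate equilibria with softmax predictors and slightly noisy users.

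## 1 Introduction

A scaling law promises a single model-provider steady progress as its representations improve. Jagadeesan, Jordan, Steinhardt and Haghtalab [JJSH23] discovered that the users of competing providers need not share in this progress. Better features can draw providers toward the same predictions, leaving more users with no correct prediction to choose. They proved this for unrestricted predictors and observed it in simulations with linear predictors. They left open both a theory for more general function classes and a characterization of scaling trends under competition.

A single downturn might be a passing phase, after which more scale helps again. To know whether that is so, we have to study the whole trajectory: *which welfare curves can competition produce, and how many times can they turn down?*

We answer these questions for pure equilibria among $m\ge3$ equally reputed providers with deterministic predictors and noiseless users. Each improvement appends features to a shared representation. The answers are worst-case over tasks with any number of labels and features.

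A standard price-of-anarchy argument shows that welfare never falls below half of an earlier value. Our first main result is that, for linear predictors in large markets, **there is no other constraint** (Proposition 3). Every finite curve obeying this rule is approximately realized at every equilibrium of some task, while the Bayes risk strictly decreases. For example, welfare can swing between nearly $1$ and nearly $1/2$ any prescribed number of times, given enough providers.

Our second main result fixes the number of providers. Call an improvement a *$\delta$-reversal* if it raises the social loss by at least $\delta$, whichever equilibria are played before and after. For fixed $\delta$ and all sufficiently large $m$, the largest possible number of $\delta$-reversals is as follows (Propositions 1–5).

| Size of reversal | All predictors | Linear predictors |
|---|---|---|
| $0<\delta<1/3$ | unbounded | unbounded |
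| $1/3<\delta<13/31$ | $\Theta(1)$ | unbounded |
| $13/31<\delta<1/2$ | $\Theta(1)$ | $\Theta(\log m)$ |
| $\delta>1/2$ | $0$ | $0$ |

The intuition is that providers maximize a potential function that differs from welfare. Adding features can only raise the maximum potential, which is $O(\log m)$. Large reversals consume a definite part of this range. Smaller ones can be almost free, because outcomes with very different welfare can have the same potential. The main difficulty is to turn such outcomes into a linear classification task in which *all* equilibria follow the intended curve.

### 1.1 Related work

**Competition between predictors.** We use the model of [JJSH23], which builds on Ben-Porat and Tennenholtz [BT17, BT19]. Einav and Rosenfeld [ER25] report further experiments in which richer representations lower welfare. Wei, Shi and Zhang [WSZ26] give an example in which enlarging a pool of generative models does so. These works establish that reversals occur. To our knowledge, neither the attainable curves nor the number of reversals has been determined before.

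**Information in coverage games.** The closest quantitative result is due to Ferguson, Paccagnan and Marden [FPM23]. They bound the harm of one revelation of information in a coverage game by the price of anarchy. They show that a factor of $1/2$ is tight for the worst equilibrium under marginal-contribution payoffs. Our Proposition 1 adapts that reasoning and the bounds of [V02, G09], and we claim no novelty for it. Our contribution concerns successive improvements, for which we find different thresholds.

We also borrow two proof techniques. Classifying users by how often two outcomes cover them follows [G09, PCM20]. Combining an equilibrium inequality with a potential comparison follows price-of-stability analyses [CK05].

**Designing learning curves.** Chen, Min, Belkin and Karbasi [CMBK21] prescribe the peaks of a single learner's generalization curve as features are added. Our question is analogous, but our providers know the population, so the reversals come entirely from incentives.

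## 2 Model

A user has a representation $X$ and a label $Y\in[K]$, drawn from a finitely supported distribution. Each of $m\ge3$ providers picks a predictor from a common class. The class $\mathcal F_{\rm all}$ contains all deterministic predictors. The class $\mathcal F_{\rm lin}$ contains the predictors $x\mapsto\arg\max_k(Wx+b)_k$, with ties resolved toward the smallest label.

**User decisions.** A user chooses uniformly among the providers that predict their label correctly. If there are none, the user chooses uniformly among all providers.

**Model-provider incentives.** Providers maximize market share. Throughout, *equilibrium* means pure Nash equilibrium. If $k-1$ rivals are correct on a user, then being correct rather than incorrect is worth
$$g(1)=1-\tfrac1m,\qquad g(k)=\tfrac1k\quad(k\ge2).$$
Let $G(k)=g(1)+\dots+g(k)$, with $G(0)=0$. This function is concave. For $k\ge1$ it equals $H_k-1/m$, where $H_k$ is the harmonic number.

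Let $N$ be the number of providers that are correct on a random user under the outcome $\mathbf f=(f_1,\dots,f_m)$. A unilateral deviation changes the deviator's utility by exactly the change in the potential
$$\Phi(\mathbf f)=\mathbb E[G(N)]\in[0,H_m].$$
In particular, maximizers of $\Phi$ are equilibria. This is Rosenthal's potential [R73], as used in [BT19, JJSH23].

**Quality of a market outcome.** Social welfare is $\mathtt{SW}(\mathbf f)=\mathbb P[N\ge1]$, and social loss is $\mathtt{SL}=1-\mathtt{SW}$. As in [JJSH23], the *Bayes risk* is the least error of a single predictor in the class.

**Chains of representations.** A *chain* is a sequence $X_0,\dots,X_T$ of representations of the same users, in which $X_t$ is obtained by appending coordinates to $X_{t-1}$. Old predictors therefore remain available. A chain is *improving* if the Bayes risk strictly decreases at every step.

Step $t$ is a *$\delta$-reversal* if $\mathtt{SL}(\mathbf f)\ge\mathtt{SL}(\mathbf f')+\delta$ for all equilibria $\mathbf f$ at stage $t$ and $\mathbf f'$ at stage $t-1$. Let $\mathtt{Rev}_{\rm all}(\delta,m)$ and $\mathtt{Rev}_{\rm lin}(\delta,m)$ be the supremum of the number of $\delta$-reversals over improving chains, for the two classes.

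**Proposition 1.** *For any class of deterministic predictors, any equilibrium $\mathbf f$ and any outcome $\mathbf f'$ from that class satisfy $\mathtt{SW}(\mathbf f)\ge\mathtt{SW}(\mathbf f')/2$. In particular, no chain has a $\delta$-reversal with $\delta>1/2$.*

The proof is in Appendix A.

## 3 Repeated Reversals in the Stylized Setup

We begin with $\mathcal F_{\rm all}$, where providers play a separate game at each value of the representation. Let $p$ be the conditional distribution of the label there, and suppose that $k_i$ providers predict label $i$. Moving from label $i$ to label $l$ gains $p_lg(k_l+1)-p_ig(k_i)$. We can thus view label $i$ as offering *slots* of decreasing values $p_ig(1),p_ig(2),\dots$. An equilibrium fills $m$ slots of highest value.

### 3.1 A simple example of a large reversal

Let $Y$ be uniform on $[m]$ and let $X_0$ be constant. The providers choose distinct labels, so the social loss is zero.

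Now add a feature that equals $Y$ with probability $\pi>1/2$ and is otherwise a uniformly random wrong label. The $m$-th slot of the indicated label is worth $\pi/m$, while the first slot of any other label is worth $(1-\pi)/m$. All providers therefore follow the feature. The Bayes risk falls from $1-1/m$ to $1-\pi$, and the social loss rises from $0$ to $1-\pi$. This gives one $\delta$-reversal for every $\delta<1/2$.

### 3.2 The threshold for repetition

**Proposition 2.**

*(a) If $\delta<1/3$ and $m\ge3$, then $\mathtt{Rev}_{\rm all}(\delta,m)=\infty$.*

*(b) If $0<\varepsilon<1/6$ and $m\ge16/\varepsilon$, then $1\le\mathtt{Rev}_{\rm all}(1/3+\varepsilon,m)\le(16/\varepsilon)^4$.*

For (a), imagine equally many large and small labels, with the large ones about twice as likely. A provider is nearly indifferent between sharing a large label and serving a small one alone. Slight improvements can break this tie in alternating directions, and the small labels hold about a third of the users.

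For (b), we show that a larger reversal must substantially change the conditional top-$j$ accuracy for some $j$ in a short list. These accuracies are bounded submartingales, which limits how often that can happen. The proofs are in Appendix B.

## 4 Repeated Reversals for Linear Predictors

Linear predictors couple the decisions made for different users, and this permits many more large reversals. All proofs for this section are in Appendix C.

### 4.1 Characterization of the attainable welfare curves

**Proposition 3.** *Let $w_0,\dots,w_T\in[0,1]$ satisfy*
$$w_t\ge w_s/2\qquad\text{for all }s<t. \tag{1}$$
*Let $\varepsilon\in(0,1)$ and $m\ge\lceil2/\varepsilon\rceil^{T+1}$. There is an improving chain for $\mathcal F_{\rm lin}$ in which every equilibrium at every stage $t$ has welfare within $\varepsilon$ of $w_t$.*

By Proposition 1, condition (1) is also necessary for a curve to be approximable to every accuracy.

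The construction has a mainstream group containing just over half of the users ever served. At each stage, the number of providers that are correct on a mainstream user is multiplied by a large constant. A provider that keeps an old predictor loses nearly all of its mainstream share, and the other users cannot compensate for this. Providers therefore adopt the new predictors whether or not these serve the other users.

### 4.2 The threshold for repetition

That construction runs out of providers after $O(\log m)$ stages. Within a narrower band, a fixed market can follow any curve for any length of time.

**Proposition 4.** *For each $\delta\in(0,13/31)$ there is an $m_0$ such that the following holds for all $m\ge m_0$. For every $T$, every $\ell_0,\dots,\ell_T\in[0,\delta]$ and every $\varepsilon>0$, there is an improving chain for $\mathcal F_{\rm lin}$ in which every equilibrium at every stage $t$ has social loss within $\varepsilon$ of $\ell_t$.*

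To see where the constant comes from, divide the users into $31$ equal parts and take $m$ large. In one outcome, every user has exactly one correct provider. In another, $6$ parts have two, $12$ parts have three, and $13$ parts have none. The potentials agree to leading order, since
$$6H_2+12H_3=31.$$
The first provider to move from the second outcome toward the first gives up about $18/m$ parts. It gains about $(6/3+12/4+13)/m=18/m$ parts. The second outcome is thus on the edge of stability. The next result shows that no other configuration does better.

**Proposition 5.** *Let $\delta>13/31+1/m$. Along any nested sequence of classes of deterministic predictors, the number of $\delta$-reversals is at most*
$$\frac{6}{31}\cdot\frac{H_m}{\delta-13/31-1/m}.$$

These results give the linear column of the table. Proposition 4, applied with a slightly larger $\delta$, gives $\mathtt{Rev}_{\rm lin}(\delta,m)=\infty$ for $\delta<13/31$ and large $m$. For $\delta<1/2$, Proposition 3 applied to $1,\frac12,1,\frac12,\dots$ with $\varepsilon=(1/2-\delta)/2$ gives $\Omega(\log m)$ reversals. Proposition 5 matches this when $\delta>13/31$. It also shows that the lower bound on $m$ in Proposition 3 cannot in general be made subexponential in $T$.

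### 4.3 From target outcomes to linear predictors

Both constructions begin by specifying which providers should be correct on a random user at each stage.

A *plan* is a random sequence $B_0,\dots,B_T\subseteq[m]$ generated as follows. Draw a type from a finite set. Given the type, draw independent uniformly random subsets of $[m]$ of prescribed sizes. Each $B_t$ is one of these subsets, as specified by the type, and a subset may be reused. Define
$$\Psi(r_1,\dots,r_m)=\mathbb E\,G\big(|\{j:j\in B_{r_j}\}|\big).$$
This is the potential when provider $j$ follows stage $r_j$ of the plan. The plan is *admissible* if, for every $t$,
$$\Psi(r_1,\dots,r_m)\le\Psi(t,\dots,t)\qquad\text{whenever all }r_j\le t. \tag{2}$$

Admissibility alone does not stop providers from staying at an old equilibrium. The first lemma removes such equilibria. In the *coverage game* on a family of events, each provider selects an event and is correct exactly on it.

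**Lemma 1.** *For every admissible plan and $\varepsilon\in(0,1)$, there are a finite probability space $\Omega$ and nonempty families of events $\mathcal S_0\subseteq\dots\subseteq\mathcal S_T$ such that $\max_{S\in\mathcal S_t}\mathbb P[S]$ strictly increases with $t$, and every equilibrium of the coverage game on $\mathcal S_t$ has welfare within $\varepsilon$ of $\mathbb P[B_t\ne\emptyset]$.*

The second lemma implements coverage games with linear predictors. Its proof uses the convexity of decision regions to prevent a predictor from combining the strengths of several events.

**Lemma 2.** *Let $\mathcal S_0\subseteq\dots\subseteq\mathcal S_T$ be nonempty families of events in a finite probability space, with $\max_{S\in\mathcal S_t}\mathbb P[S]$ strictly increasing. Suppose that, for each $t$, every equilibrium of the coverage game on $\mathcal S_t$ has welfare within $\varepsilon>0$ of $w_t$. Then there is an improving chain for $\mathcal F_{\rm lin}$ in which every equilibrium at stage $t$ has welfare within $2\varepsilon$ of $w_t$.*

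### 4.4 Generalization to softmax predictors and noisy users

The multi-class simulations of [JJSH23] use predictors $f(x)=\operatorname{softmax}(Wx+b)$. A user receives accuracy $a_j=f_j(X)_Y$ from provider $j$ and chooses that provider with probability proportional to $e^{a_j/c}$. Welfare is the expected accuracy received. Since optima need not be attained, we define the Bayes risk as an infimum. We also use *$\zeta$-equilibria*, in which no provider can gain more than $\zeta$.

**Proposition 6.** *Fix $m$, $\varepsilon$ and a target curve as in Proposition 3 or 4. For all sufficiently small $c>0$, and then all sufficiently small $\zeta>0$, there is an improving chain for softmax predictors with the following property. At every stage a $\zeta$-equilibrium exists, and every $\zeta$-equilibrium is within $\varepsilon$ of the target.*

## 5 Discussion of Model Assumptions

### 5.1 Assumption of nested representations

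The upper bounds require that old predictors remain available. A lower Bayes risk alone does not suffice. Let $Y$ be uniform on $[K]$, where $K$ is a large multiple of $m$, and consider $\mathcal F_{\rm all}$. A representation that narrows $Y$ to $m$ equally likely labels has social loss zero. One that reveals $Y$ with probability $2/m$, and otherwise nothing, has lower Bayes risk but social loss $(1-2/m)(1-m/K)$.

### 5.2 Assumptions on the task and the market

Our linear constructions use very many labels and features. Some of their incentives and Bayes risk improvements are very small. They show what cannot be guaranteed without distributional assumptions, and they do not predict the size of reversals on natural data.

Our upper bounds assume equal reputations, noiseless users and deterministic predictors. Proposition 6 extends only the constructions. We make no claims about mixed equilibria, or about the counts when $\delta$ is exactly at a threshold.

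## 6 Discussion

In large markets with linear predictors, knowing that features accumulate and the Bayes risk falls tells us only that welfare stays above half of its earlier peak. The size of the reversals that can recur indefinitely depends on the function class. The threshold is $1/3$ for unrestricted predictors and $13/31$ for linear ones, and no nested deterministic classes exceed the latter as $m\to\infty$.

It would be interesting to find the exact linear threshold for each $m$, and the least dimension needed for a given number of reversals. Unequal reputations are another natural direction, since our potential argument no longer applies there.

## Appendix A: Proof for Section 2

**Proof of Proposition 1.** Let $a$ and $b$ count the providers that are correct on a random user under $\mathbf f$ and $\mathbf f'$, respectively. Let one provider deviate from $\mathbf f$ to a uniformly random member of $\mathbf f'$. Summing the expected gain on this user over the $m$ possible deviators gives
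$$d(a,b)=(m-a)\tfrac bm\,g(a+1)-a\left(1-\tfrac bm\right)g(a),$$
where the last term is zero if $a=0$. Since $\mathbf f$ is an equilibrium,
$$\mathbb E[d(a,b)]\le0. \tag{3}$$
We have $d(0,b)=b\,g(1)$. For $a\ge1$, the bound $a\,g(a)\le1$ gives $d(a,b)\ge-g(1)$ when $b\ge1$, and $d(a,0)\ge-1\ge-2g(1)$. Hence
$$d(a,b)\ge g(1)\big(\mathbf 1[b>0]-2\cdot\mathbf 1[a>0]\big).$$
Taking expectations proves the first claim. It follows that $\mathtt{SW}(\mathbf f')-\mathtt{SW}(\mathbf f)\le\mathtt{SW}(\mathbf f')/2\le1/2$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 2(a)

Fix $T$ and let $r=\lfloor m/2\rfloor$. Take $r$ large labels with weights in $\{2,3\}$ summing to $m$, and $r$ small labels of weight $1/g(1)$. Draw $Y$ in proportion to these weights. The small labels have total probability $r/(m-1+r)\ge1/3$.

Measured in these weights, exactly $m-r$ slots have value above $1$, including the first slot of every large label. Each of the $2r$ labels also has one slot of value exactly $1$.

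Let $\kappa\in(0,1)$, and let $V$ be uniform on $[0,1]$ and independent of $Y$. The feature added at stage $t$ is $0$ if $V\le\kappa^{e}$ and is $Y$ otherwise, where
$$e=\begin{cases}2t+\mathbf 1[t\text{ even}]&\text{if }Y\text{ is large},\\ 2t+\mathbf 1[t\text{ odd}]&\text{if }Y\text{ is small}.\end{cases}$$
Both exponents strictly increase with $t$. The unrevealed mass of every label therefore strictly decreases, and so does the Bayes risk.

Users whose label has been revealed incur no loss. Among the others, if $\kappa$ is close enough to $1$, the factors $\kappa^e$ only decide which $r$ of the $2r$ tied slots are filled. At even stages the small labels win, and the social loss is zero. At odd stages the large labels win, and the social loss is at least $\kappa^{2T+1}/3$. This exceeds $\delta$ for $\kappa$ close to $1$, and $T$ is arbitrary. ∎

### B.2 Proof of Proposition 2(b)

Section 3.1 gives the lower bound. For the upper bound, put $\eta=\varepsilon/16$ and $h=\lfloor\eta m\rfloor\ge1$. Let $J$ be the set of positive multiples of $h$ up to $m+h$. Since $h\ge\eta m/2$, we have $|J|\le3/\eta$. Let $\Lambda_j(p)$ be the sum of the $j$ largest entries of $p$, padding with zeros if necessary.

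**Lemma 3.** *Suppose that equilibria for label distributions $p$ and $p'$ have welfare $w$ and $w'$, with $\Delta:=w-w'\ge1/3+8\eta$. Then $|\Lambda_j(p)-\Lambda_j(p')|>\eta$ for some $j\in J$.*

*Proof.* For the first equilibrium, let $n$ be the number of predicted labels and put $\tau=\max_i p_ig(k_i+1)/g(1)$. Filled slots have value at least $\tau g(1)$, and empty slots have value at most $\tau g(1)$. This has three consequences:

- A predicted label satisfies $\tau\le p_i\le(k_i+1)\tau\le2k_i\tau$.
- An unpredicted label satisfies $p_i\le\tau$. We may thus rank the predicted labels first, and $w=\Lambda_n(p)$.
- Summing $p_i\ge k_i\tau g(1)$ over predicted labels gives $w\ge(m-1)\tau$.

Define $n'$ and $\tau'$ in the same way. Since $w'\le2/3$ and $m\ge3$, we have $\tau'\le1/m\le\eta$ and $h\tau'\le\eta$.

Suppose the conclusion fails. Let $u$ be the smallest multiple of $h$ with $u\ge n'$. Let $v$ be the largest multiple of $h$ with $v\le n$, and put $D=v-u$. Then
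$$w\le\Lambda_{v+h}(p')+\eta\le w'+(v+h-n')_+\,\tau'+\eta.$$
Since $\Delta>\eta$ and $v+h-n'\le D+2h$, we obtain $D\tau'\ge\Delta-3\eta>1/3$. In particular, $D>m/3$.

The entries of ranks $u+1,\dots,v$ are at least $\tau$ in $p$ and at most $\tau'$ in $p'$. Thus $D\tau\le D\tau'+2\eta$, which gives $\tau\le\tau'+6\eta/m$.

In the first equilibrium, the top $u$ labels are all predicted and have at most $m-D$ providers in total. Consequently,
$$w'\le\Lambda_u(p)+\eta\le2\tau(m-D)+\eta\le2\tau'(m-D)+13\eta\le2w'-2\Delta+21\eta.$$
The last step uses $m\tau'\le w'+\eta$. Since $w'\le1-\Delta$, we get $\Delta\le1/3+7\eta$, a contradiction. ∎

Let $p_t$ be the conditional distribution of $Y$ given $X_t$. This is a martingale and $\Lambda_j$ is convex, so $Z_t=\Lambda_j(p_t)$ is a submartingale in $[0,1]$. Hence
$$\mathbb E[Z_t^2-Z_{t-1}^2]=\mathbb E(Z_t-Z_{t-1})^2+2\,\mathbb E[Z_{t-1}(Z_t-Z_{t-1})]\ge\mathbb E(Z_t-Z_{t-1})^2.$$
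Summing over $t$ and $j$ gives
$$\sum_{t}\sum_{j\in J}\mathbb E\big(\Lambda_j(p_t)-\Lambda_j(p_{t-1})\big)^2\le3/\eta. \tag{4}$$

At a $(1/3+16\eta)$-reversal, fix equilibria at both stages. Consider the old welfare conditional on $X_{t-1}$ minus the new welfare conditional on $X_t$. This difference is at most $1$ and has mean at least $1/3+16\eta$. It is therefore at least $1/3+8\eta$ with probability at least $8\eta$. By Lemma 3, the step contributes at least $8\eta^3$ to (4). There are at most $3/(8\eta^4)\le(16/\varepsilon)^4$ such steps. ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Lemma 1

We build a continuous game and then discretize it. Put $\beta=\varepsilon/4$ and $\gamma=\beta/(m(2T+2))$. Choose $\eta>0$ such that
$$T\eta<\frac{\gamma}{2m}\qquad\text{and}\qquad(m+1)\eta\le\frac\varepsilon4.$$

A strategy is a triple $(t,j,s)$ consisting of a *generation* $t\in\{0,\dots,T\}$, a *role* $j\in[m]$, and a vector $s\in[0,1]^t$. We set $s_0=0$. At stage $t$, all generations up to $t$ are available. There are two kinds of users.

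- With probability $1-\beta$, the user is *ordinary*. Independently draw the plan, variables $\theta_r$ uniform on $[-\eta,1]$, and variables $\xi_{j,r}$ uniform on $[0,\eta]$, for $r\in[T]$ and $j\in[m]$. The strategy $(t,j,s)$ *reads* the largest $r\in[t]$ with $\theta_r\le s_r-\xi_{j,r}$, or $r=0$ if there is none. It is correct if and only if $j\in B_r$.
- With probability $\beta$, the user is a *bonus* user. Draw $(I,V)$ uniformly from $[m]\times[0,2T+2]$. The strategy $(t,j,s)$ is correct if and only if $I=j$ and $V\le2t+1+s_t$.

For each role, a unit interval of $V$ has mass $\gamma$. Note also that adding mass $\mu$ to a provider's event gains it at least $\mu/m$, while removing mass $\mu$ costs it at most $\mu$. Fix an equilibrium at stage $t$.

**Step 1: all providers use generation $t$.** Replace an older strategy by one of generation $t$, padding $s$ with zeros. This adds bonus mass at least $\gamma$. It affects an ordinary user only if some $\theta_r\le0$, which has probability at most $T\eta$. The gain is at least $\gamma/m-T\eta>0$. The probability of the provider's event also strictly increases.

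**Step 2: all roles are distinct.** Otherwise, some role $j$ is shared and some role $j'$ is unused. Let one provider switch from $j$ to $j'$, keeping $s$.

Its bonus mass is unchanged, and it now serves all of that mass alone. Previously it shared mass at least $\gamma$. Its gain on bonus users is thus at least $\gamma(g(1)-g(2))\ge\gamma/6$.

For ordinary users, condition on all $\theta$ and $\xi$ and on the type. First suppose that the mover continues to read the same stage. Let $Q$ be the random subset used at that stage. Condition further on the plan's other independent subsets, on $Q\setminus\{j,j'\}$, and on $|Q\cap\{j,j'\}|$. The move matters only if this last number is $1$, in which case $j\in Q$ and $j'\in Q$ are equally likely.

Let $z$ count the other providers of role $j$ that use $Q$. Let $n$ count the correct providers, excluding these $z$ and the mover. Since nobody had role $j'$, the conditioning determines $n$. The expected change in potential is
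$$\tfrac12\big[G(n+z)+G(n+1)-G(n+z+1)-G(n)\big],$$
which is nonnegative by concavity.

The stage that the mover actually reads can change only if $\theta_r\in[s_r-\eta,s_r]$ for some $r$. This has probability at most $T\eta$. The total gain is at least $\gamma/6-T\eta>0$, a contradiction.

**Step 3: if $t\ge1$, every provider has $s_t\ge1-m\eta$.** Index the providers by their roles, and let $z_j$ be provider $j$'s value of $s_t$. Suppose that $\min_jz_j<1-m\eta$. When the numbers $z_1,\dots,z_m,1$ are sorted, some consecutive gap exceeds $\eta$. Let $C\ne\emptyset$ be the set of providers below this gap.

For $D\subseteq[m]$, let $\psi(D)$ be the expected potential on an ordinary user when providers in $D$ read stage $t$, and the others apply their reading rule to the stages below $t$. This is an average of values of $\Psi$, so (2) gives $\psi(D)\le\psi([m])$.

Put $v_j=z_j-\xi_{j,t}$. By independence, the ordinary users contribute
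$$\frac{1-\beta}{1+\eta}\;\mathbb E\int_{-\eta}^1\psi(\{k:\theta\le v_k\})\,d\theta$$
to $\Phi$. This is a smoothed form of the Lovász extension [L83] of $\psi$.

The $v_j$ are almost surely distinct. For $j\in C$, the integral then has right derivative in $z_j$ equal to
$$\psi(\{k:v_k\ge v_j\})-\psi(\{k:v_k>v_j\}).$$
The gap ensures that the members of $C$ have the smallest values of $v$. Summing over $j\in C$ therefore telescopes to $\psi([m])-\psi([m]\setminus C)\ge0$.

The integral is uniformly Lipschitz in $z_j$, so we may differentiate under the expectation. Bonus users add $\gamma g(1)>0$ to each derivative. Some $j\in C$ thus gains by slightly increasing $z_j$, a contradiction.

**Step 4: welfare.** By Step 3, all providers read stage $t$ on an ordinary user with probability at least $1-(m+1)\eta$. For $t=0$ they always do. By Step 2, such a user is served exactly when $B_t\ne\emptyset$. Welfare is therefore within $\beta+(m+1)\eta\le\varepsilon/2$ of $\mathbb P[B_t\ne\emptyset]$.

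**Step 5: discretization.** Restrict the coordinates of $s$ to $\{0,1/n,\dots,1\}$. Suppose that for infinitely many $n$, some stage has an equilibrium whose welfare misses its target by more than $\varepsilon$. Pass to a subsequence on which the stage, generations and roles are constant and the vectors $s$ converge.

Utilities and welfare are continuous in these vectors, and the grids become dense. The limit is therefore an equilibrium of the continuous game that misses its target by at least $\varepsilon$. This contradicts Step 4.

Fix a sufficiently large $n$, and let $\mathcal S_t$ consist of the events of the grid strategies available at stage $t$. Let $\Omega$ consist of the positive-probability atoms that these finitely many events generate. The padding in Step 1 shows that $\max_{S\in\mathcal S_t}\mathbb P[S]$ strictly increases. ∎

### C.2 Proof of Lemma 2

We treat deterministic and softmax linear predictors together, for later use in Proposition 6. Write $f(x)_y$ for the probability that $f$ assigns to label $y$, and put $a_f=f(X_t)_Y$.

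**The features.** Let $\Omega$ be the probability space and $n=|\Omega|$. Fix a small $\rho\in(0,1)$. Choose an integer $K\ge(2/\rho)^{n+2}$, and put $R=Kn|\mathcal S_T|$. Independently draw $\omega$ from $\Omega$, a uniform label $Y\in[K]$, and uniform vectors $Z_S\in\{1,\dots,R\}^K$ for $S\in\mathcal S_T$. With $e_y$ the standard basis vector, set
$$x_S=e_Y-\mathbf 1[\omega\notin S]\,Z_S,\qquad X_t=(x_S)_{S\in\mathcal S_t}.$$
Fix a stage $t$. A *selection* is a map $\sigma:[K]\to\mathcal S_t$, and its event is $E_\sigma=\{\omega\in\sigma(Y)\}$.

**Claim (i).** *For every selection $\sigma$, there is a linear predictor of each kind with $\mathbb E|a_f-\mathbf 1_{E_\sigma}|\le\rho$.*

Give label $k$ the score $\lambda\,(x_{\sigma(k)})_k$, where $\lambda>0$. On $E_\sigma$, the true label has score $\lambda$ and all other scores are nonpositive. For large $\lambda$, the error on this event is at most $\rho/2$.

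Given $\omega$ and $Y=y$, the unscaled score vector is $e_y+U$, where $U$ has independent coordinates and a law that does not depend on $y$. If $\omega\notin\sigma(y)$, then $U_y$ is uniform on $R$ consecutive integers. In that case, dropping $e_y$ changes the law by $1/R$ in total variation. The probabilities assigned to the labels at scores $\lambda U$ sum to one. Averaging over $y$ gives $\mathbb E[a_f\mathbf 1_{E_\sigma^c}]\le1/K+1/R\le\rho/2$.

**Claim (ii).** *For every linear predictor $f$ of either kind, there is a selection $\sigma$ with $\mathbb E[a_f\mathbf 1_{E_\sigma^c}]\le3\rho$.*

The region $D_y=\{x:f(x)_y\ge\rho\}$ is convex. For deterministic predictors it is an intersection of half-spaces, and for softmax predictors $\log f(x)_y$ is concave. Each point lies in at most $1/\rho$ of these regions. Put $q(\omega,y)=\mathbb P[X_t\in D_y\mid\omega,Y=y]$.

Call $Q\subseteq\Omega$ *scattered* if no member of $\mathcal S_t$ contains it. Fix a scattered set $Q$ and a label $y$. For each $\omega\in Q$, draw an independent copy of $X_t$ conditioned on $(\omega,y)$. Let $\bar X$ be the average of these copies.

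Each block of $|Q|\bar X$ equals $|Q|e_y$ minus a *nonempty* sum of independent uniform vectors. Dropping the term $|Q|e_y$ changes the law of that block by at most $n/R$ in total variation. The blocks are independent. Hence the law of $\bar X$ is within $|\mathcal S_t|n/R\le1/K$ of a law $\nu_Q$ that does not depend on $y$.

If all the copies lie in $D_y$, then so does $\bar X$. Therefore
$$\sum_y\prod_{\omega\in Q}q(\omega,y)\le\sum_y\Big(\nu_Q(D_y)+\frac1K\Big)\le\frac2\rho.$$
Let $Q_y=\{\omega:q(\omega,y)>\rho\}$. By this inequality, a given scattered set equals $Q_y$ for at most $2/\rho^{n+1}$ labels. So $Q_y$ is scattered for at most $(2/\rho)^{n+1}\le\rho K$ labels. Choose $\sigma(y)$ arbitrarily for those labels, and choose $\sigma(y)\supseteq Q_y$ for the rest.

The exceptional labels contribute at most $\rho$ to $\mathbb E[a_f\mathbf 1_{E_\sigma^c}]$. For any other label $y$ and any $\omega\notin\sigma(y)$, we have $\mathbb E[a_f\mid\omega,y]\le q(\omega,y)+\rho\le2\rho$. This proves the claim.

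**Transferring equilibria.** We use only two properties of the choice rule. First, shares and welfare on a user are Lipschitz in the providers' accuracies. Second, a provider's share increases in its own accuracy at a rate bounded below by a positive constant. Both hold on $\{0,1\}^m$ for noiseless users, and on $[0,1]^m$ for logit users with fixed $c$. The constants in $O(\cdot)$ below depend on $m$, the choice rule and the coverage games, but not on $\rho$, $\zeta$ or $K$.

Let $\mathbf f$ be a $\zeta$-equilibrium, and let $\sigma_j$ be the selection that Claim (ii) assigns to $f_j$. Setting provider $j$'s accuracy to zero outside $E_{\sigma_j}$ costs it $O(\rho)$. Then raising its accuracy to one on $E_{\sigma_j}$ gains it at least a constant times $\mathbb E[(1-a_{f_j})\mathbf 1_{E_{\sigma_j}}]$. By Claim (i), a linear predictor implements the result up to a further $O(\rho)$. It follows that
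$$\mathbb E|a_{f_j}-\mathbf 1_{E_{\sigma_j}}|=O(\rho+\zeta).$$

Using Claim (i) again, $(\sigma_1,\dots,\sigma_m)$ is an $O(\rho+\zeta)$-equilibrium of the game in which providers choose selections. Its welfare is within $O(\rho+\zeta)$ of that of $\mathbf f$.

The selection game is an average of $K$ separate copies of the coverage game, one per label. The coverage game is finite, so each profitable deviation in it gains at least a fixed positive amount. Hence $(\sigma_1(y),\dots,\sigma_m(y))$ is an exact equilibrium for all but an $O(\rho+\zeta)$ fraction of labels. We conclude that
$$|\mathtt{SW}(\mathbf f)-w_t|\le\varepsilon+O(\rho+\zeta). \tag{5}$$

Finally, the two claims place the best single-predictor accuracy within $3\rho$ of $\max_{S\in\mathcal S_t}\mathbb P[S]$. The chain is therefore improving for small $\rho$. Taking $\zeta=0$ and $\rho$ small proves the lemma. ∎

### C.3 Proof of Proposition 3

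Put $q=\lceil2/\varepsilon\rceil\ge3$, $M_t=\max_{s\le t}w_s$, and $y_t=(1/2+1/q)M_t$. Draw $U$ uniformly from $[0,1]$. Given $U$, let the $B_t$ be independent uniformly random sets with
$$|B_t|=\begin{cases}q^{t+1}&\text{if }U\le y_t,\\ 1&\text{if }y_t<U\le w_t,\\ 0&\text{otherwise.}\end{cases}$$
Only finitely many intervals of $U$ matter, so this is a plan. By (1),
$$\mathbb P[B_t\ne\emptyset]=\max(y_t,w_t)\in[w_t,\,w_t+\varepsilon/2].$$

To check (2), fix $r_1,\dots,r_m\le t$. Let $\alpha$ be the fraction of indices with $r_j<t$, and let $N=|\{j:j\in B_{r_j}\}|$. Then $\mathbb E[N\mid U]=\frac1m\sum_j|B_{r_j}|$. There are three cases.

- If $U\le y_t$, put $k=q^{t+1}$. Earlier sets have size at most $k/q$, and concavity gives $G(N)\le G(k)+(N-k)/k$. Thus $\mathbb E[G(N)\mid U]\le G(|B_t|)-\alpha(1-1/q)$.
- If $y_t<U\le M_t$, all sets up to stage $t$ have size at most one. Since $G(N)\le g(1)N$, we get $\mathbb E[G(N)\mid U]\le G(|B_t|)+\alpha$.
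- If $U>M_t$, all these sets are empty.

Combining the cases gives
$$\Psi(r_1,\dots,r_m)-\Psi(t,\dots,t)\le\alpha M_t\left[\Big(\frac12-\frac1q\Big)-\Big(\frac12+\frac1q\Big)\Big(1-\frac1q\Big)\right]\le0.$$
The plan is admissible. Lemmas 1 and 2, applied with accuracy $\varepsilon/4$, complete the proof. ∎

### C.4 Proof of Proposition 4

Choose $v\in(0,2)$ with $(3+5v)/(9+11v)\ge\delta$. This is possible because the ratio tends to $13/31$ as $v\to2$. Draw $a\in\{0,2,3\}$ with probabilities proportional to
$$v_0=\frac{1/2+5v/6}{g(1)},\qquad v_2=1,\qquad v_3=v.$$
Then $L:=\mathbb P[a=0]\ge\delta$. Let $A\subseteq[m]$ be a uniformly random set of size $a$, and let $B$ be an independent uniformly random singleton.

For $D\subseteq[m]$ of size $sm$, define
$$P_m(s)=\sum_a v_a\,\mathbb E\big[G(|A\setminus D|+|B\cap D|)\mid a\big].$$
The choice of $v_0$ ensures that $P_m(1)=P_m(0)$. We claim that $P_m(s)\le P_m(0)$ for all $s$ once $m$ is large.

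In falling-factorial notation,
$$\mathbb P\big[|A\cap D|=i\mid a\big]=\binom ai\frac{(sm)_i\,(m-sm)_{a-i}}{(m)_a}.$$
Thus $P_m$ is a polynomial of degree at most four. As $m\to\infty$, its coefficients converge to those of
$$P=(1/2+5v/6)\,h_0+h_2+v\,h_3.$$
Here $h_a(s)=\mathbb E[H_N]$, where $H_0=0$ and $N$ is the sum of independent $\mathrm{Binomial}(a,1-s)$ and $\mathrm{Bernoulli}(s)$ variables. Expanding gives
$$h_0=s,\qquad h_2=\frac32-\frac s2-\frac{s(1-s)(1+2s)}6,\qquad h_3=\frac{11}6-\frac{5s}6+\frac{s(1-s)(1-2s-3s^2)}{12}.$$
Consequently, for $0<s<1$,
$$\frac{P(0)-P(s)}{s(1-s)}=\frac{1+2s}6-\frac{v(1-2s-3s^2)}{12}\ge\frac{2-v}{12}>0.$$
Since $P_m(0)=P_m(1)$, the corresponding quotient for $P_m$ is a polynomial of degree at most two. Its coefficients converge to those above, so it is positive on $[0,1]$ for all $m\ge m_0(\delta)$. This proves the claim.

Now draw an independent uniform $U\in[0,1]$. Set $B_t=A$ if $U\le\ell_t/L$, and $B_t=B$ otherwise. This is a plan with $\mathbb P[B_t=\emptyset]=\ell_t$.

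Given $U$, any assignment of stages to providers has potential $P_m(s)/\sum_av_a$ for some $s$. Assigning the same stage to everyone gives $s\in\{0,1\}$, which is maximal. The plan is therefore admissible, and Lemmas 1 and 2 complete the proof. ∎

### C.5 Proof of Proposition 5

We first show that for integers $a,b\ge1$,
$$\frac{4b}{a+1}+H_a-H_b\ge\frac{11}6. \tag{6}$$
Increasing $a$ by one changes the left side by $(a+2-4b)/((a+1)(a+2))$. The minimum over $a$ is thus attained at $a=4b-1$, where it equals $1+H_{4b-1}-H_b$. This is $11/6$ at $b=1$. It increases with $b$, because $\sum_{i=4b}^{4b+3}1/i>1/(b+1)$.

Next, with $d$ as in Appendix A, we claim that for $0\le a,b\le m$,
$$g(1)\,\mathbf 1[b>0]-\Big(g(1)+\frac{13}{18}\Big)\mathbf 1[a>0]\le\frac43\,d(a,b)+\frac13\big(G(a)-G(b)\big). \tag{7}$$

- If $a=0$, the right side is at least $b\,g(1)$, since $G(b)\le b\,g(1)$.
- If $a\ge1$ and $b=0$, the right side is at least $-4/3$. The left side is at most $-25/18$, since $m\ge3$.
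- If $a,b\ge1$, then $a\,g(a)\le1$ gives $d(a,b)\ge\frac{b(m+1)}{m(a+1)}-1\ge\frac b{a+1}-1$. By (6), the right side is at least $-4/3+11/18=-13/18$, which equals the left side.

At each stage, choose an equilibrium $\mathbf f^t$ that maximizes the potential, and let $\Phi_t$ be that maximum. Because the classes are nested, $0\le\Phi_0\le\dots\le\Phi_T\le H_m$. Put $\Delta_t=\mathtt{SW}(\mathbf f^{t-1})-\mathtt{SW}(\mathbf f^t)$.

Take expectations in (7) with $\mathbf f=\mathbf f^t$ and $\mathbf f'=\mathbf f^{t-1}$, and apply (3). This gives
$$g(1)\Delta_t-\frac{13}{18}\,\mathtt{SW}(\mathbf f^t)\le\frac13(\Phi_t-\Phi_{t-1}).$$
Since $\mathtt{SW}(\mathbf f^t)\le1-\Delta_t$ and $\Delta_t\le1$, we obtain
$$\Delta_t\le\frac{13}{31}+\frac1m+\frac6{31}(\Phi_t-\Phi_{t-1}).$$
Each $\delta$-reversal therefore raises the maximum potential by at least $\frac{31}6(\delta-13/31-1/m)$. The total rise is at most $H_m$. ∎

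### C.6 Proof of Proposition 6

Apply Lemma 1 to the plan from Appendix C.3 or C.4, accurately enough that all noiseless coverage equilibria are within $2\varepsilon/3$ of the target.

These games have finitely many outcomes. As $c\to0$, logit utilities and welfare converge to their noiseless values, so strictly profitable deviations remain profitable for small $c$. For such $c$, every equilibrium of the logit coverage game is also a noiseless equilibrium, and its logit welfare is within $3\varepsilon/4$ of the target.

Fix such a $c$ and use the features of Appendix C.2. The argument for (5) shows that every $\zeta$-equilibrium among softmax predictors is within $3\varepsilon/4+O(\rho+\zeta)$ of the target.

It remains to show existence. In the logit coverage game, the gain from being correct on a user depends only on the number of correct rivals. The game therefore has an exact potential, constructed as in Section 2, and hence an equilibrium. Implement this equilibrium using Claim (i) with constant selections. By Claim (ii) and the monotonicity of shares, any deviation earns at most $O(\rho)$ more than some selection. No selection is profitable against the coverage equilibrium. We have thus constructed an $O(\rho)$-equilibrium.

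Taking $\zeta$ small, and then $\rho$ sufficiently smaller, gives both conclusions and makes the chain improving. ∎
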